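# The Balance of Spectral Partitions in Latent Tree Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A divide-and-conquer method for recovering a latent tree is fast only if its subproblems shrink quickly. Spectral Top-Down Recovery (STDR) divides the observed nodes by the signs of the Fiedler vector of their similarity graph. The two parts are known to agree with the tree, but their sizes have been understood only under a molecular clock. Here, we determine how unbalanced they can be. For trees with $m$ terminal nodes and edge similarities in $[\delta,\xi]$, the smallest possible part has size $m^{\beta}$ and the largest possible cost of the recursion is $m^{3-\gamma}$, up to logarithmic factors. Both exponents are explicit. The first is positive exactly when $2\xi^2<1$, and the second exactly when $2\xi^4<1$. Imbalance also occurs in typical trees. On a symmetric tree with short random edges, the Fiedler vector concentrates on one terminal node, yet its signs cut off a clan of size $m^{\alpha+o(1)}$, for an explicit $\alpha\in(1/2,1)$. Finally, we show that a semidefinite variant of the Fiedler vector gives a balanced partition of every tree.

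## 1 Introduction

Latent tree models describe observed variables as the terminal nodes of a tree whose other nodes are hidden. In phylogenetics such trees may have tens of thousands of terminal nodes, and the cubic cost of neighbor joining becomes an obstacle. This has motivated methods that divide the terminal nodes, recover a tree for each part, and merge the results.

Aizenbud et al. [1] introduced a spectral method of this kind, called STDR. It splits the terminal nodes by the signs of the Fiedler vector of a similarity graph. Building on Stone and Griffing [2], they proved that both parts are clans, that is, the two sides of an edge. The minimum cut has the same property. They preferred the Fiedler vector because the minimum cut tends to remove only one or two nodes, and their complexity bound of $O(m^2\log m)$ assumes that the partitions are balanced.

Is the Fiedler partition in fact balanced? Under a molecular clock it is the split at the root [1, 3]. To the best of our knowledge, nothing has been proved about its size without a clock. The recent extension of STDR to species trees [4] enforces balance by constrained $k$-means, while its guarantees concern the unconstrained sign partition. For general graphs, the sign pattern can be extremely unbalanced [5], and Laplacian eigenvectors can concentrate on a node of low degree [6]. These results do not determine what happens for the highly structured graphs that come from a latent tree.

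**Contributions and outline.** We answer the question for trees whose edge similarities lie in $[\delta,\xi]$, the standing assumption of [1]. Let

$$s=\min\{1,\log_2(1/\xi)\},\qquad \sigma=\min\{s,1-s\},\qquad \kappa=\max\{2,\;2\log_2(1/\delta)-1\},$$

$$\beta=\frac{(2s-1)_+}{\kappa},\qquad \gamma=\frac{(2s+2\sigma-1)_+}{\kappa+2\sigma}.$$

In Section 4 we prove that, up to logarithmic factors, both parts contain at least $m^\beta$ nodes and the whole recursion costs at most $m^{3-\gamma}$. In Section 5 we prove that both exponents are optimal for every $\delta<\xi$. There are four regimes.

| Range of $\xi$ | $\beta$ | $\gamma$ |
|---|---|---|
| $\xi\le 1/2$ | $1/\kappa$ | $1/\kappa$ |
| $1/2\le\xi\le 2^{-1/2}$ | $(2s-1)/\kappa$ | $1/(\kappa+2-2s)$ |
| $2^{-1/2}\le\xi\le 2^{-1/4}$ | $0$ | $(4s-1)/(\kappa+2s)$ |
| $2^{-1/4}\le \xi$ | $0$ | $0$ |

The boundary $2\xi^2=1$ is the Kesten–Stigum threshold of the two-state symmetric model [7]. Thus polynomial balance is lost where edges become short enough for information to survive along the tree. In the third regime a partition can be very unbalanced, but this cannot happen often. In the fourth it can happen so often that the cost is nearly cubic.

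Section 6 treats a symmetric tree with independent random edges. For long edges the smaller part has size $m^{1-o(1)}$. For short edges it is polynomially smaller, and we compute the exponent. Section 7 gives a variant of the partition that is always balanced. All of these results rest on Section 3, where we write the twin tree of [1] in closed form and apply to it the Perron value method of Kirkland, Neumann and Shader [8].

## 2 Problem setup

Let $\mathcal T$ be an unrooted binary tree, and let $X$ be the set of its $m$ terminal nodes. Every edge $e$ carries a similarity $w_e\in[\delta,\xi]$, where $0<\delta<\xi<1$ are fixed. The similarity $S(u,u')$ of two nodes is the product of $w_e$ over the path $[u,u']$ between them. The determinant-based similarity of [1] has this form, and every choice of the $w_e$ arises from a Jukes–Cantor model. Throughout, $S$ is known exactly.

**Definition 1** (Fiedler partition). For $C\subseteq X$, define the Laplacian $L_C$ by $(L_Cv)_x=\sum_{y\in C}S(x,y)(v_x-v_y)$. Let $v$ be any eigenvector of its second smallest eigenvalue $\lambda_2$. The sets $\{x:v_x\ge0\}$ and $\{x:v_x<0\}$ form a Fiedler partition of $C$. We denote the smaller part by $A$, breaking ties arbitrarily.

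STDR partitions $X$ and recurses on each part that has more than $\tau$ nodes. We take $\tau\ge4$ to be a constant.

**Definition 2** (Cost). The cost of a run of STDR is $\mathcal W=\sum_C|C|^2$, summed over all sets that are partitioned.

This follows [1, Section 3.5], where an eigenvector or singular vector computation on $C$ is charged $|C|^2$ operations. The merging scores of [1] fit in the same budget for every tree shape. Indeed, they are functions of sums over a clan and its complement, and in depth-first order all these sums can be read from two-dimensional prefix sums.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $\delta$ and $\xi$.

## 3 Locating the Fiedler partition

### 3.1 The resistances of the twin tree

Fix $C\subseteq X$ with $|C|\ge5$, and let $\mathcal T_C$ be the subtree spanned by $C$. We keep its nodes of degree two. For a node $u$, let

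$$\phi_C(u)=\sum_{x\in C}S(u,x).$$

We assign to each edge $e=(u,u')$ of $\mathcal T_C$ the resistance

$$r_e=\frac{1-w_e^2}{w_e\,\phi_C(u)\,\phi_C(u')}\ \text{ if $u,u'$ are non-terminal},\qquad r_e=\frac1{w_e\,\phi_C(u)}\ \text{ if $u'$ is terminal}.\tag{1}$$

We call these edges internal and terminal, respectively. The values of $\phi_C$ at adjacent nodes differ by a factor of at most $1/\delta$. Hence

$$r_e\asymp\phi_C(u)^{-2}\ \text{ for internal edges},\qquad r_e\le\delta^{-2}\ \text{ for terminal edges}.\tag{2}$$

Enlarging $C$ can only decrease the resistance of an edge.

For a non-terminal node $z$, let $B_e\subseteq C$ be the set that $e$ separates from $z$, and define

$$K_z=\sum_{e}r_e\mathbf 1_{B_e}\mathbf 1_{B_e}^T .$$

Lemma 4.4 of [1] builds, by an iterative procedure, a weighted twin of the tree whose Schur complement is $L_C$. The following lemma is an explicit form of that result. All lemmas in this section are proved in Appendix A.

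**Lemma 3.1.** *For every $v\in\mathbb R^C$, the vector $v-K_zL_Cv$ is constant. Consequently, the pseudoinverse of $L_C$ is $L_C^+=\Pi K_z\Pi$, where $\Pi$ is the orthogonal projection onto $\mathbf 1^\perp$.*

In particular, for every $z$,

$$t:=\frac1{\lambda_2}=\max_{g\perp\mathbf 1}\frac{g^TK_zg}{\|g\|^2}.\tag{3}$$

### 3.2 Perron values of branches

A *branch* at $z$ is a component of $\mathcal T_C-z$ together with the edge that joins it to $z$. We use the same letter for a branch and for its set of terminal nodes. The matrix $K_z$ is block diagonal, with one entrywise positive block $K_B$ for each branch $B$. The largest eigenvalue of $K_B$ is the *Perron value* $\rho(B)$. If $e_0$ is the first edge of $B$, the row sums of $K_B$ give

$$r_{e_0}|B|\ \le\ \rho(B)\ \le\ \max_{x\in B}\sum_{e\in[z,x]}r_e|B_e|.\tag{4}$$

The next lemma adapts the argument of [8].

**Lemma 3.2.** *The following hold for every Fiedler partition of $C$.*

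*(i) There is a non-terminal node $z$ such that $A$ is a union of branches at $z$, one of these branches has Perron value at least $t$, and $t\gtrsim|C|/\phi_C(z)^2$.*

*(ii) If at some non-terminal node one branch has a strictly larger Perron value than the others, then it contains one of the two parts.*

Since $z$ has at most three branches, (i) includes the fact that both parts are clans [1, Theorem 4.2]. To apply (ii), we need to bound the Perron value of a branch in terms of its pieces.

**Lemma 3.3.** *Let $\mathcal S$ be a subtree of non-terminal nodes containing $z$, in which every path has total resistance at most $R$. Let $B_1,\dots,B_q$ be distinct branches at nodes of $\mathcal S$ that contain no edge of $\mathcal S$. Suppose that $t'>\max_i\rho(B_i)$ and*

$$R\sum_{i}\frac{|B_i|}{t'-\rho(B_i)}<1 .$$

*Then every branch at $z$ whose terminal nodes lie in $\bigcup_iB_i$ has Perron value less than $t'$.*

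## 4 Balance and complexity guarantees for STDR

The following two theorems hold for every tree topology and every choice of Fiedler vectors.

**Theorem 4.1.** *Every Fiedler partition of $X$ satisfies $|A|\gtrsim m^\beta/\log^2m$.*

**Theorem 4.2.** *Every run of STDR has cost $\mathcal W\lesssim m^{3-\gamma}\log^2m$.*

The proofs show that a small clan can be cut off only at a node where $\phi_C$ is large, and that such nodes are rare. We use two auxiliary lemmas, proved in Appendix B.

**Lemma 4.3.** *If a branch $B$ contains at most three nodes of degree two, then $\rho(B)\lesssim|B|^\kappa$.*

**Lemma 4.4.** *For any nonempty sets $U,V$ of nodes of $\mathcal T$,*

$$\sum_{u\in U}\sum_{u'\in V}S(u,u')\lesssim|U|^{1-\sigma}|V|^{1-s}\log^2m .$$

Lemma 4.4 is an elementary case of the Kunze–Stein phenomenon on trees [9]. Its proof counts pairs by their common ancestor, as in [10].

### 4.1 A single partition

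For each partitioned set $C$, fix a node $z(C)$ as in Lemma 3.2(i). Let $Z(C)$ be the set of all nodes in the branches that form $A$, excluding $z(C)$. We call $C$ *regular* if at most three nodes of $Z(C)$ have degree two in $\mathcal T_C$. For regular $C$, Lemmas 3.2(i) and 4.3 give $t\lesssim|A|^\kappa$, and hence

$$\phi_C(z(C))^2\gtrsim\frac{|C|}{|A|^\kappa}.\tag{5}$$

*Proof of Theorem 4.1.* The set $X$ is regular. Lemma 4.4 with $U=\{z(X)\}$ and $V=X$ gives $\phi_X(z(X))\lesssim m^{1-s}\log^2m$. By (5), $|A|^\kappa\gtrsim m^{2s-1}/\log^4m$. The claim follows because $\kappa\ge2$ and $|A|\ge1$. ∎

### 4.2 The full recursion

Theorem 4.1 cannot simply be iterated. Removing clans creates chains of nodes of degree two, which act as edges with similarity below $\delta$. We therefore count the partitions at all scales together.

*Proof of Theorem 4.2.* For $M$ a power of two, let $\mathcal C_M$ be the family of partitioned sets with $M\le|C|<2M$. Let $N_M=|\mathcal C_M|$, and let $N_M^{\rm reg}$ be the number of regular sets in $\mathcal C_M$. Only the larger part of a set in $\mathcal C_M$ can belong to $\mathcal C_M$. Thus $\mathcal C_M$ consists of at most $m/M$ nested chains, whose largest sets are disjoint.

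The sets $Z(C)$, $C\in\mathcal C_M$, are pairwise disjoint. Within a chain, the subtrees that follow $C$ avoid $Z(C)$. Sets in different chains were separated by an edge at an earlier step, so they span disjoint subtrees.

**Step 1: Reduction to regular sets.** If $C'$ is a part of $C$, then $\mathcal T_{C'}$ is joined to the rest of $\mathcal T_C$ by one edge. So each partition creates at most two new nodes of degree two. It follows that at most $2\sum_{M'\ge M}N_{M'}$ nodes have degree two in some $\mathcal T_C$ with $C\in\mathcal C_M$. For an irregular set, $Z(C)$ contains at least four of them. By disjointness,

$$N_M\le N_M^{\rm reg}+\tfrac12\sum_{M'\ge M}N_{M'} .$$

Multiply by $M^2$, sum over $M$, and use $\sum_{M\le M'}M^2\le\frac43M'^2$. This yields

$$\mathcal W\le4\sum_MM^2N_M\le12\sum_MM^2N_M^{\rm reg}.\tag{6}$$

**Step 2: Regular sets in one chain.** Let $k=\varepsilon M^\gamma/\log^2m$ for a small constant $\varepsilon \in (0,1)$. We claim that each chain contains at most $5M/k$ regular sets. This is trivial if $k\le1$, so assume that $k>1$, which forces $\gamma>0$.

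At most $2M/k$ sets in the chain have $|A|\ge k$. Let $U$ be the set of nodes $z(C)$ of the remaining regular sets. Each node serves at most three sets, because $Z(C)$ contains a neighbor of $z(C)$. It therefore suffices to show that $|U|<M/k$.

Let $V$ be the largest set in the chain, so that $\phi_C\le\phi_V$. By (5) and Lemma 4.4,

$$|U|\sqrt{M/k^\kappa}\lesssim\sum_{z\in U}\phi_V(z)\lesssim|U|^{1-\sigma}M^{1-s}\log^2m .$$

If $|U|\ge M/k$, this implies

$$M^{2s+2\sigma-1}\lesssim k^{\kappa+2\sigma}\log^4m\le\varepsilon^2M^{2s+2\sigma-1},$$

which is false for small $\varepsilon$. This proves the claim.

Summing over chains gives $N_M^{\rm reg}\lesssim mM^{-\gamma}\log^2m$. Substituting into (6) completes the proof. ∎

## 5 Tightness of the guarantees

**Theorem 5.1.** *For every $0<\delta<\xi<1$, there are arbitrarily large trees whose Fiedler partition has $|A|\lesssim m^\beta\log^{2\kappa}m$. There are also arbitrarily large trees on which every run of STDR has cost $\mathcal W\gtrsim m^{3-\gamma}/\log^{2\kappa}m$.*

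Both statements follow from one construction, in which STDR removes a sequence of small clans one at a time.

**Lemma 5.2.** *Let $M=2^h$ be sufficiently large and let $N=2^j\ge2$. Suppose that $k$ satisfies*

$$\log^{2\kappa}M\le k\le M/N,\qquad k^\kappa\ge M^{2s-1}N^{2\sigma}\log^{2\kappa}M .\tag{7}$$

*Then there is a tree with at most $4M$ terminal nodes, and there are sets $C_0\subset\dots\subset C_{N-1}=X$ with $|C_0|\ge M$, such that the following holds. For every $i\ge1$, the set $G_i=C_i\setminus C_{i-1}$ has at most $k$ nodes, and $\{G_i,C_{i-1}\}$ is the only Fiedler partition of $C_i$.*

*Proof of Theorem 5.1.* For the first statement, take $N=2$ and $k=M^\beta\log^{2\kappa}M$. For the second, take $k=M^\gamma\log^{2\kappa}M$ and let $N$ be the largest power of two not exceeding $M/k$. Condition (7) holds in both cases by the definitions of $\beta$ and $\gamma$. In the second case, $\mathcal W\ge(N-1)M^2$. ∎

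*Proof of Lemma 5.2.* The proof has three steps. We build a large *body* of low resistance, attach $N$ small *tails* with large Perron values, and then tune the tails.

**Step 1: The body.** Start with a complete rooted binary tree of height $h$. If $s=1$, subdivide every edge and attach a new terminal node to each midpoint. In all cases, attach a terminal node to the root, and insert a node into the edge directly above each original node of depth $j$. Call these $N$ inserted nodes the *sites* $z_0,\dots,z_{N-1}$. Give all edges similarity $\xi$. Let $C_0$ be the set of terminal nodes, so that $M\le|C_0|\le3M$. Let $\mathcal S$ be the subtree spanned by the sites.

The following estimates hold for every $C\supseteq C_0$. Within bounded distance of an original node of height $i$,

$$\phi_C\gtrsim2^{i(1-s)} .\tag{8}$$

For $s<1$ this is the contribution of the $2^i$ descendants, since $2\xi=2^{1-s}$. For $s=1$ it is the contribution of a nearby terminal node.

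On $\mathcal S$, (8) gives $\phi_C\gtrsim(M/N)^{1-s}$. If $s\le1/2$, comparison with the root also gives $\phi_C\gtrsim\xi^jM^{1-s}=N^{-s}M^{1-s}$. Hence $\phi_C\gtrsim M^{1-s}N^{-\sigma}$ on $\mathcal S$. By (2), every path in $\mathcal S$ has resistance at most some

$$R\lesssim M^{2s-2}N^{2\sigma}\log M .\tag{9}$$

A branch of the body that hangs from $\mathcal S$ is either a single terminal node or the clan below a site. By (2), (4) and (8), its Perron value satisfies

$$\rho(B)\lesssim\sum_{i\le h}2^i\,2^{-2i(1-s)}\lesssim\max\{1,M^{2s-1}\}\log M .\tag{10}$$

**Step 2: The tails.** A tail with parameter $w\in[\delta,\xi]$ at a site $z$ has a *spine* $z,u_1,\dots,u_l$, whose edges have similarity $w$. To each of $u_1,\dots,u_{l-1}$ we join by an edge one complete binary tree with $n$ terminal nodes, and to $u_l$ we join two. All edges off the spine have similarity $\delta$.

If $\kappa=2$, take $n=1$ and $l=\lfloor k\rfloor-1$. If $\kappa>2$, take $l=\lceil\log^2M\rceil$ and let $n$ be the largest power of two with $(l+1)n\le k$. A tail has at most $k$ terminal nodes, and attaching one at every site makes the tree binary.

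Each hanging tree contributes $a=\delta(2\delta)^{\log_2n}$ to $\phi_C$ at its spine node. In both cases $n/a^2\asymp n^\kappa$. Terminal nodes outside the tail contribute at most $4M\xi^i$ to $\phi_C(u_i)$. So, except within $O(\log M)$ steps of the ends of the spine,

$$\phi_C(u_i)=(1+o(1))\,a\,\frac{1+w}{1-w}.$$

By (1), all but $O(\log M)$ spine edges have resistance $(1+o(1))a^{-2}\psi(w)$, where

$$\psi(w)=\frac{(1-w)^3}{w(1+w)}$$

is strictly decreasing. The other spine edges have resistance $O(a^{-2})$, since $\phi_C(u_i)\ge a$.

Let $Q=\sum_e\mathbf 1_{B_e}\mathbf 1_{B_e}^T$, summed over the spine. Its trace and the test vector $\mathbf 1$ show that $\|Q\|\asymp nl^2$. Set

$$\Lambda=a^{-2}\|Q\|\asymp l^2n^\kappa\gtrsim k^\kappa/\log^{2\kappa-4}M .$$

The exceptional spine edges change the block of the tail by $O(n^\kappa l\log M)$ in norm. The hanging trees add a block diagonal matrix of norm $O(n^\kappa)$, by Lemma 4.3. Both terms are $o(\Lambda)$, because $l\ge\log^2M$. Therefore

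$$\rho(\text{tail})=(1+o(1))\,\psi(w)\,\Lambda,\tag{11}$$

uniformly in $w$ and in the choice of the other tails. Moreover, by (7), the bound (10) is $o(\Lambda)$, and (9) gives

$$RM\log M=o(\Lambda).\tag{12}$$

**Step 3: Tuning.** Let $G_i$ be the tail at $z_i$, with a parameter $w_i$ to be chosen. For this step, include $G_0$ in $C_0$, and put $C_i=C_{i-1}\cup G_i$. Fix $w_0\in(\delta,\xi)$ and constants $\psi(w_0)<b<b'<\psi(\delta)$. Define

$$t_i=\Big(b+(b'-b)\frac iN\Big)\Lambda .$$

We choose $w_1,w_2,\dots$ in turn, so that $C_i$ has the required partition and $\rho(G_i)<t_i$ in $\mathcal T_{C_i}$. Later choices do not affect $\mathcal T_{C_i}$. For $i=0$ the inequality follows from (11).

Let $i\ge1$ and work in $\mathcal T_{C_i}$, with $w_i=w$ arbitrary. Adding terminal nodes decreases resistances, so $\rho(G_{i'})<t_{i'}$ still holds for $i'<i$. Apply Lemma 3.3 at $z_i$, with $t'=t_i$, to all branches hanging from $\mathcal S$ other than $G_i$. Its hypothesis holds because, by (12),

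$$R\sum_B\frac{|B|}{t_i-\rho(B)}\lesssim\frac R\Lambda\Big(M+\sum_{i'<i}\frac{kN}{i-i'}\Big)\lesssim\frac{RM\log M}\Lambda=o(1).$$

Let $\mu(w)$ be the larger Perron value of the two branches at $z_i$ other than $G_i$. One of them contains $G_0$, so

$$(1-o(1))\,\psi(w_0)\,\Lambda\le\mu(w)<t_i .$$

By (11), the continuous function $\rho(G_i)-\mu(w)$ is positive at $w=\delta$ and negative at $w=\xi$. Let $w^*$ be its smallest zero.

Consider the first spine node $u_1$ of $G_i$ when $w=w^*$. The branch at $u_1$ that contains $z_i$ has Perron value strictly larger than $\mu(w^*)=\rho(G_i)$. The other two branches at $u_1$ have Perron value at most $\rho(G_i)$.

Choose $w_i$ slightly below $w^*$. Then $\rho(G_i)<t_i$, the branch $G_i$ is strictly largest at $z_i$, and the branch with terminal set $C_{i-1}$ is strictly largest at $u_1$. By Lemma 3.2(ii), any Fiedler partition of $C_i$ has one part inside $G_i$ and one inside $C_{i-1}$. It is therefore $\{G_i,C_{i-1}\}$. ∎

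## 6 Balance under a relaxed molecular clock

The trees of Section 5 are finely tuned. We now show that imbalance also arises from random rate variation, even on a perfectly symmetric topology.

Let $\mathcal T$ be the complete binary tree with root $o$ and $m=2^h$ terminal nodes. The root has degree two, which Section 3 allows. The edge similarities are independent copies of a variable $w\in[\delta,\xi]$ that has a bounded density. In this section constants may depend on the law of $w$. Let

$$\bar w=\mathbb Ew,\qquad\theta=\max_{q>0}\big(2\,\mathbb Ew^{-q}\big)^{-1/q}.$$

The maximum is attained at some $q=p$, and $\delta<\theta<\bar w$ (Appendix C). The number $\theta$ is the asymptotic similarity per edge along the fastest evolving lineage. We assume that $\xi<2\bar w$, which is automatic when $\bar w\ge1/2$.

**Theorem 6.1.** *As $h\to\infty$, the following limits hold in probability.*

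*(a) If $2\bar w^2<1$, then $\log|A|/\log m\to1$.*

*(b) If $2\bar w\theta>1$, then the unit Fiedler vector satisfies $\max_x|v_x|\to1$, and*

$$\frac{\log|A|}{\log m}\to\alpha:=\frac12+\frac{\log\bar w}{2\log\theta}\in\Big(\frac12,1\Big).$$

Part (b) applies whenever $\delta\ge1/\sqrt2$. In that range, arbitrarily weak rate variation destroys the exact bisection that holds under a clock. The implementation in [1] also considers thresholding $v$ at its largest gap. In case (b), that rule separates a single terminal node. The theorem does not cover the intermediate range $2\bar w\theta\le1\le2\bar w^2$.

We write $Y\preceq Y'$ if $Y\le m^{o(1)}Y'$ with probability tending to one, simultaneously for all nodes involved. We write $Y\simeq Y'$ if this holds in both directions. Let $|u|$ be the depth of $u$ and let $P(u)=S(o,u)$. Let $a(u)$ be the sum of $S(u,x)$ over the terminal descendants $x$ of $u$. Finally, let $B_u$ be the branch at the parent of $u$ that contains $u$. The following standard estimates are proved in Appendix C.

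**Lemma 6.2.**

*(i) $a(u)\simeq(2\bar w)^{h-|u|}$.*

*(ii) $P(u)\succeq\theta^{|u|}$ and $\min_{x\in X}P(x)\simeq\theta^h$.*

*(iii) The expected number of $x\in X$ with $P(x)\le\theta^hm^\varepsilon$ is at most $m^{p\varepsilon}$.*

*(iv) If $x\in X$ satisfies $P(x)\preceq\theta^h$, then $P(u)\simeq\theta^{|u|}$ for all its ancestors $u$.*

*Proof of Theorem 6.1.* Write $\phi=\phi_X$. Every branch with fewer than $m/2$ terminal nodes has the form $B_u$. So if $|A|<m/2$, Lemma 3.2(i) provides a child $u$ of $z$ with

$$B_u\subseteq A,\qquad\rho(B_u)\ge t\gtrsim m/\phi(z)^2 .\tag{13}$$

For (a), combine $\phi(u)\ge a(u)$ with (2), (4) and Lemma 6.2(i). If $u$ has height $i$, then

$$\rho(B_u)\preceq\sum_{i'\le i}2^{i'}(2\bar w)^{-2i'}\preceq(2\bar w^2)^{-i}.$$

Testing (3) with the vector equal to $\pm1$ on the two halves of the tree gives $t\gtrsim m/\phi(o)^2\simeq(2\bar w^2)^{-h}$. Thus either $|A|=m/2$, or the node in (13) has height $h-o(h)$. This proves (a).

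We prove (b) in four steps. Below, $c$ denotes a positive constant that may change between occurrences.

**Step 1: Terminal edges dominate.** We have $\phi(u)\ge P(u)a(o)$. Grouping the terminal nodes by their last common ancestor $u'$ with $u$ gives

$$\phi(u)\le P(u)\sum_{u'\in[o,u]}\frac{a(u')}{P(u')}\preceq P(u)(2\bar w)^h\sum_{i\ge0}(2\bar w\theta)^{-i}.$$

Hence

$$\phi(u)\simeq(2\bar w)^hP(u).\tag{14}$$

Let $w_x$ and $r_x$ be the similarity and resistance of the terminal edge at $x$, and let $r_*=r_{x^*}$ be the largest of these resistances. By (1) and (14), $1/r_x\simeq(2\bar w)^hP(x)$. Thus $r_*\simeq(2\bar w\theta)^{-h}$. An internal edge whose lower end has depth $i$ satisfies

$$r_e\preceq(2\bar w)^{-2h}\theta^{-2i}.\tag{15}$$

Write $K_o=D+E$, where $D=\operatorname{diag}(r_x)$. Bounding $\|E\|$ by its row sums, and a geometric sum by its extreme terms, gives

$$\|E\|\preceq\sum_{i\le h}2^{h-i}(2\bar w)^{-2h}\theta^{-2i}\preceq(2\bar w^2)^{-h}+(2\bar w\theta)^{-2h}\preceq m^{-c}r_* .$$

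Testing (3) with $\Pi\mathbf 1_{\{x^*\}}$ gives $t\ge(1-1/m)r_*$. Therefore, with probability tending to one,

$$|t-r_*|\le m^{-c}r_*,\qquad 0\le\rho(B_u)-\max_{x\in B_u}r_x\le m^{-c}r_*\ \text{ for all }u\ne o.\tag{16}$$

**Step 2: The largest resistance is isolated.** We claim that

$$r_*-r_y\succeq r_*\qquad\text{for all }y\ne x^*.\tag{17}$$

Fix $\varepsilon>0$. Let $\mathcal E_x$ be the event that, for every value of $w_x$ in $[\delta,\xi]$, we have $P(x)\le\theta^hm^{\varepsilon/(2p)}$ and $\phi\ge2$ at all nodes. This event does not depend on $w_x$. By Step 1 and Lemma 6.2(ii), $\mathcal E_{x^*}$ holds with probability tending to one. By Lemma 6.2(iii), $\sum_x\Pr(\mathcal E_x)\le m^{\varepsilon/2}$.

Condition on all similarities except $w_x$, and suppose that $\mathcal E_x$ holds. As $\log w_x$ increases, $\log r_x$ decreases at rate at least $1$. For $y\ne x$ with parent $u$, $\log r_y$ decreases at rate $S(u,x)/\phi(u)\le1/2$. Thus $\log r_x-\max_{y\ne x}\log r_y$ decreases at rate at least $1/2$. Since $w_x$ has a bounded density, this difference lies in $[0,m^{-\varepsilon}]$ with conditional probability $O(m^{-\varepsilon})$. Summing over $x$ gives $O(m^{-\varepsilon/2})$. As $\varepsilon$ is arbitrary, (17) follows.

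**Step 3: Concentration of the Fiedler vector.** By Lemma 3.1, $tv=\Pi(D+E)v$. Hence

$$\|(tI-D)v\|\le\|E\|+\Big(\frac1m\sum_xr_x^2\Big)^{1/2}.$$

By Lemma 6.2(iii) with $\varepsilon=1/(2p)$, all but $m^{3/4}$ terminal nodes have $r_x\preceq m^{-1/(2p)}r_*$. So the right side is $\preceq m^{-c}r_*$. By (16) and (17), $t-r_y\succeq r_*$ for $y\ne x^*$. It follows that $\sum_{y\ne x^*}v_y^2\to0$.

**Step 4: The size of the partition.** Let $j^*=(1-\alpha)h$. Then $\theta^{2j^*}=(\theta/\bar w)^h$, and so

$$r_*\,(2\bar w)^{2h}\,\theta^{2j^*}\simeq m .\tag{18}$$

For the upper bound, fix a small $\varepsilon>0$ and let $j=\lfloor j^*-\varepsilon h\rfloor$. Let $u^*$ be the ancestor of $x^*$ at depth $j$, and let $\mathcal S$ consist of the nodes of depth less than $j$. By (15) and (18), the paths of $\mathcal S$ have resistance at most some $R\preceq\theta^{2\varepsilon h}r_*/m$. By (16) and (17),

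$$R\sum_{|u|=j,\ u\ne u^*}\frac{|B_u|}{r_*-\rho(B_u)}\preceq\theta^{2\varepsilon h}.$$

By Lemma 3.3, the branches at the parent of $u^*$ other than $B_{u^*}$ have Perron value less than $r_*\le\rho(B_{u^*})$. Lemma 3.2(ii) now gives $|A|\le2^{h-j}\le2m^{\alpha+\varepsilon}$.

For the lower bound, note that $|A|<m/2$, so (13) applies. By (16), the branch $B_u$ in (13) contains a terminal node $x$ with $r_x\simeq r_*$, that is, $P(x)\simeq\theta^h$. Lemma 6.2(iv) gives $P(z)\simeq\theta^{|z|}$. By (13) and (14),

$$m\preceq r_*\,(2\bar w)^{2h}\,\theta^{2|z|}.$$

Comparing with (18) shows that $|z|\le j^*+o(h)$. Hence $|A|\ge2^{h-|z|-1}\ge m^{\alpha-o(1)}$. ∎

## 7 A partition that is always balanced

The Fiedler vector maximizes $v^TL_X^+v$ subject to $\sum_xv_x=0$ and a single normalization. Suppose instead that every terminal node is normalized separately:

$$\text{maximize }\sum_{x,x'}(L_X^+)_{xx'}\langle y_x,y_{x'}\rangle\quad\text{over unit vectors }y_x\in\mathbb R^m\text{ with }\sum_xy_x=0 .\tag{19}$$

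These are the constraints of the standard semidefinite relaxation of bisection [11]. Solving (19) costs more than computing an eigenvector, so we claim no gain in runtime. It does, however, remove the imbalance completely.

**Theorem 7.1.** *For any unrooted binary tree with edge similarities in $(0,1)$, every maximizer of (19) takes two or three distinct values. Its level sets are clans, and the largest has between $m/3$ and $m/2$ terminal nodes.*

*Proof.* Let $A_e$ be the smaller side of the edge $e$. By Lemma 3.1 and the constraint $\sum_xy_x=0$, the objective equals $\sum_er_e\|\sum_{x\in A_e}y_x\|^2$. This is at most $\sum_er_e|A_e|^2$, with equality exactly when $y$ is constant on every $A_e$.

If some edge bisects $X$, equality holds exactly when $y$ takes two opposite values on the two halves. Otherwise, there is a node whose three branches $B_1,B_2,B_3$ all have fewer than $m/2$ terminal nodes. Each $A_e$ lies in one of them, so equality holds exactly when $y$ is constant on each branch. The three sizes satisfy the strict triangle inequalities. Hence there are unit vectors $y^{(i)}$ with $\sum_i|B_i|y^{(i)}=0$, and any such vectors are distinct. ∎

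## Appendix A. Proofs for Section 3

*Proof of Lemma 3.1.* Extend $v$ to all nodes by $F(x)=v_x$ for terminal $x$, and $F(u)=\sum_xS(u,x)v_x/\phi_C(u)$ otherwise. Let $e=(u,u')$ have similarity $w$, and let $Y$ and $Y'$ be the terminal nodes on the sides of $u$ and $u'$. We claim that

$$\frac{F(u)-F(u')}{r_e}=\sum_{x\in Y,\,y\in Y'}S(x,y)(v_x-v_y)=\sum_{x\in Y}(L_Cv)_x .\tag{20}$$

The second equality holds because the terms within $Y$ cancel. If $u$ is terminal, the left side is $w\sum_yS(u',y)(v_u-v_y)$, which is the claim.

If $e$ is internal, put $a=\sum_{x\in Y}S(u,x)$ and $b=\sum_{x\in Y}S(u,x)v_x$. Define $a',b'$ in the same way from $u'$ and $Y'$. Then

$$\phi_C(u)\phi_C(u')\big(F(u)-F(u')\big)=(b+wb')(a'+wa)-(b'+wb)(a+wa')=(1-w^2)(ba'-ab').$$

So the left side of (20) is $w(ba'-ab')$, which equals the middle sum.

Summing $r_e$ times (20) along the path from $x$ to $z$ gives $v_x-F(z)=(K_zL_Cv)_x$. Taking $v=L_C^+g$ and applying $\Pi$ gives the formula for $L_C^+$. ∎

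*Proof of Lemma 3.2.* By Lemma 3.1, at every non-terminal node $z$ the Fiedler vector satisfies $(tI-K_z)v=c_z\mathbf 1$ for a scalar $c_z$. Call a branch *heavy* if $\rho(B)>t$. We use four facts about the branches at $z$.

1. Some branch has $\rho(B)\ge t$, by (3).
2. If one branch is heavy, all the others have $\rho(B)<t$. Otherwise, a combination of two Perron vectors that is orthogonal to $\mathbf 1$ would contradict (3).
3. If $\rho(B)<t$, all entries of $v$ on $B$ have the sign of $c_z$, possibly zero. This is because $(tI-K_B)^{-1}$ is entrywise positive.
4. If $\rho(B)=t$, pairing the equation with the Perron vector of $K_B$ gives $c_z=0$. The restriction of $v$ to $B$ is then a multiple of that vector.

Suppose first that some node $z$ has no heavy branch. Then $c_z=0$, the vector $v$ has one sign on each branch, and it vanishes on branches with $\rho(B)<t$. Since $v$ takes both signs, each part is a union of branches that includes one with $\rho(B)=t$.

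Suppose next that every non-terminal node has a heavy branch. Walk along the tree, always stepping into the heavy branch. The walk either reaches a terminal node, or crosses an internal edge and immediately returns. By facts 2 and 3, $v$ has one sign on each side of the last edge. Since $v\perp\mathbf 1$, this edge defines the partition. Let $z$ be its endpoint on the side of $C\setminus A$. Then $A$ is the heavy branch at $z$.

In both cases, $C\setminus A$ is a union of at most two branches at $z$, each with Perron value at most $t$. One of them has at least $|C|/4>1$ terminal nodes, so its first edge is internal. Now (2) and (4) give $t\gtrsim|C|/\phi_C(z)^2$. This proves (i).

For (ii), the first case shows that a node with no heavy branch has two branches of maximal Perron value. A strictly largest branch is therefore heavy. By facts 2 and 3, $v$ has one sign outside it. ∎

*Proof of Lemma 3.3.* On $\bigcup_iB_i$, the nonnegative matrix $K_z$ is entrywise at most $K'=\bigoplus_iK_{B_i}+R\mathbf 1\mathbf 1^T$. It suffices to show that $\|K'\|<t'$. For $g\ne0$ with blocks $g_i$, the Cauchy–Schwarz inequality gives

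$$R(\mathbf 1^Tg)^2\le R\Big(\sum_i\sqrt{|B_i|}\,\|g_i\|\Big)^2<\sum_i\big(t'-\rho(B_i)\big)\|g_i\|^2 .$$

Hence $g^TK'g<t'\|g\|^2$. ∎

## Appendix B. Proofs for Section 4

*Proof of Lemma 4.3.* Let $\eta=(\log_2(1/\delta)-1)_+$, so that $2^{1+\eta}\delta\ge1$ and $\kappa=1+\max\{1,2\eta\}$. Orient the branch away from its base $z$.

Suppose that the subtree rooted at a node has $n$ terminal nodes and at most $q$ nodes of degree two. We claim that the similarities from the node to these terminal nodes sum to at least $\delta^qn^{-\eta}$. This follows by induction. A node with one child loses a factor of at most $\delta$. For a node with two children, convexity gives

$$\delta(n_1^{-\eta}+n_2^{-\eta})\ge2^{1+\eta}\delta\,(n_1+n_2)^{-\eta}\ge(n_1+n_2)^{-\eta}.$$

Now fix $x\in B$, and let $n_1,n_2,\dots$ be the sizes of the clans of $B$ that hang from the path $[z,x]$. By the claim, $\phi_C\gtrsim n_i^{-\eta}$ at the node where the $i$-th clan is attached. Every edge of the path is within four steps of such a node or of $x$. By (2) and $\sum_in_i\le|B|$, the total resistance of the path is

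$$\sum_{e\in[z,x]}r_e\lesssim1+\sum_in_i^{2\eta}\lesssim|B|^{\max\{1,2\eta\}}.$$

The lemma follows from (4). ∎

*Proof of Lemma 4.4.* Root $\mathcal T$ at a terminal node, so that each node has at most two children. Let $N_{ij}$ count the pairs $(u,u')\in U\times V$ whose last common ancestor is $i$ steps above $u$ and $j$ steps above $u'$. Then

$$N_{ij}\le\min\{2^j|U|,\ 2^i|V|,\ |U||V|\}.$$

The geometric mean of these three bounds, with weights $s$, $\sigma$ and $1-s-\sigma$, is $2^{sj+\sigma i}|U|^{1-\sigma}|V|^{1-s}$. Each of the pairs has similarity at most $2^{-s(i+j)}$, and $\sigma\le s$. So each $(i,j)$ contributes at most $|U|^{1-\sigma}|V|^{1-s}$.

There are $O(\log^2m)$ choices with $i+j\le\log_2(4m^2)/s$. All remaining pairs together contribute at most $1$. ∎

## Appendix C. Proof of Lemma 6.2

We first verify the properties of $\theta$. The continuous function $(2\,\mathbb Ew^{-q})^{-1/q}$ tends to $0$ as $q\to0$, and to the essential infimum $\delta_0$ of $w$ as $q\to\infty$. It exceeds $\delta_0$ for large $q$, because $w$ has no atom and so $\mathbb E(\delta_0/w)^q\to0$. Hence the maximum is attained at some $p$, and $\theta>\delta$. Jensen's inequality gives $\theta<\bar w$.

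The function $q\mapsto2\,\mathbb E(w/\theta)^{-q}$ attains its minimum value $1$ at $q=p$. Therefore

$$2\,\mathbb E(w/\theta)^{-p}=1,\qquad\mathbb E\big[(w/\theta)^{-p}\log(w/\theta)\big]=0 .\tag{21}$$

(i) The variable $H(u)=a(u)/(2\bar w)^{h-|u|}$ is a term of the binary multiplicative cascade martingale with mean-one weight $W=w/\bar w$. By the theorem of Kahane and Peyrière [12], this martingale is bounded in $L^q$, for $q>1$, whenever $\mathbb EW^q<2^{q-1}$. Since $W\le\xi/\bar w<2$, this holds for all $q>1$. Markov's inequality and a union bound give $H(u)\preceq1$.

For the reverse bound, the Paley–Zygmund inequality gives $\Pr(H(u)\ge1/2)\ge c$. Let $d=\lceil2\log_2h\rceil$. If $u$ has height at least $d$, then $H(u)\ge(\delta/2)^dH(u')$ for each of its $2^d$ descendants $u'$ that lie $d$ levels below it. These variables are independent, so $H(u)\ge\frac12(\delta/2)^d$ except with probability $(1-c)^{h^2}$. For nodes of smaller height the same bound holds deterministically. A union bound gives $H(u)\succeq1$.

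(ii) and (iii). By (21), $\mathbb E\sum_{|u|=j}(P(u)/\theta^j)^{-p}=1$ for every $j$. This gives (iii), and Markov's inequality gives $P(u)\succeq\theta^{|u|}$. The remaining statement is the Hammersley–Kingman–Biggins theorem on the speed of a branching random walk [13]. For displacements $-\log w$, it states that $h^{-1}\log\min_xP(x)\to\log\theta$ almost surely.

(iv) Reweight the law of $w$ by the factor $2(w/\theta)^{-p}$. By (21), the result is a probability law under which $\log(w/\theta)$ is bounded and has mean zero. Call a path from the root bad if $|\log(P(u)/\theta^{|u|})|>\varepsilon'\log m$ at one of its nodes. By Hoeffding's inequality, a path is bad with probability at most $2h\,m^{-c\varepsilon'^2}$ under the new law.

Undoing the change of measure, the expected number of terminal nodes with $P(x)\le\theta^hm^\varepsilon$ and a bad path is at most $2h\,m^{p\varepsilon-c\varepsilon'^2}$. For $\varepsilon=o(1)$ and any fixed $\varepsilon'>0$, this tends to zero. ∎
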